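# Equivariance Constraints Are Polynomially Conditioned for Arbitrary Generators of Finite Matrix Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

Equivariant layers can be computed as the nullspace of a matrix $C$ with one block for each group generator. The stability of this computation, and the speed of iterative solvers, depend on the smallest nonzero singular value $\sigma$ of $C$. In this work we ask how small $\sigma$ can be. For every finite group, every generating set, and every $m$-dimensional unitary representation with rational traces, we prove that $\sigma\ge m^{-2-o(1)}$. Traces in a number field of degree $d$ cost a further factor $d^{1+o(1)}$, and this factor is necessary. Finiteness is essential: two sparse rational orthogonal matrices can have $\sigma\le 2^{2-m}$. The proof uses the classification of finite simple groups. It also shows that every primitive finite matrix group permutes, by conjugation, a polynomially small spanning set of the matrix algebra.

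## 1. Introduction

Symmetry groups are often far too large to list, and so in practice they are specified by a few generators. The EMLP method of Finzi et al. (2021) builds equivariant layers from this data alone. It stacks one linear constraint per generator into a matrix $C$, and finds the nullspace by SVD or by gradient descent.

In exact arithmetic the choice of generators is irrelevant. Numerically it may matter a great deal. Finzi et al. show that their iteration needs $O(\kappa\log(1/\epsilon))$ steps, where $\kappa=(\sigma_{\max}/\sigma)^2$, and their final runtime treats $\kappa$ as a constant. Already for cyclic translations, $\kappa$ grows quadratically with the dimension. Could a less familiar finite group, or an unlucky generating set, make it exponential? If so, a layer could satisfy every generator constraint to machine precision while being far from equivariant.

We show that the loss is only polynomial. Our contributions are the following.

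- We prove that $\sigma\ge m^{-2-o(1)}$ for finite groups with rational traces, uniformly in the group, the representation and the generators. For general traces, the only further obstruction is a root of unity of high order.
- We show that for a primitive finite group acting on $V$, the space $V\otimes V^*$ lies in a permutation representation of polynomial size. Irreducible representations themselves need not have this property.
- We deduce a polynomial iteration bound for the EMLP solver, extend the bound on $\sigma$ to semisimple Lie groups, and bound the eigenvalues of vertex-transitive graphs in terms of their multiplicity and algebraic degree.

## 2. Related Work

Equivariant layers can be obtained by sharing weights along orbits (Ravanbakhsh et al., 2017), by averaging over the group (van der Pol et al., 2020), or from generators (Finzi et al., 2021). Berndt & Stühmer (2026) compare the distance from equivariance with the largest defect over all group elements. Our question concerns the defect on the generators alone.

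The number $\sigma$ is a Kazhdan constant for a single representation. For permutation representations, $\sigma\ge 2/m$ is the classical bound for connected graphs (Fiedler, 1973). For other representations with rational traces, the nonzero eigenvalues of $C^*C$ have an integer product. With $M$ generators this gives only $\sigma\ge(4M)^{-m/2}$.

One also has $\sigma\ge1/\mathrm{diam}(G)$, in the spirit of Babai & Szegedy (1992). Eberhard et al. (2026) reduce diameter bounds to simple groups and abelian sections. However, the best bounds in the literature give $m^{O(\log^3 m\log\log m)}$ for symmetric groups (Helfgott & Seress, 2014) and $m^{O((\log\log m)^2)}$ for small representations of classical groups (Halasi et al., 2019). A reducible group can have superpolynomial diameter. We know of no earlier polynomial bound on $\sigma$ for all finite groups.

Our proof builds on several existing ideas. The reduction to primitive and then quasisimple groups is standard, and is used in this way by Collins (2008) and Green (2020). Replacing $v$ by $vv^*$ is familiar from the theory of property (T) (Bekka & Valette, 1993). The degree estimates come from Larsen & Shalev (2008) and from the character levels of Guralnick et al. (2020; 2024). We use the diameter bounds above only to lower the exponent to $2+o(1)$.

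## 3. Background

**The Constraint Matrix.** Let a finite group $G=\langle h_1,\dots,h_M\rangle$ act on $V=\mathbb C^m$ through a unitary representation $\rho$. We write $gv$ for $\rho(g)v$. The matrix $C$ stacks the blocks $\rho(h_i)-I$, and its nullspace is the space $V^G$ of invariant vectors. Thus

$$\sigma(V)^2=\min\Big\{\sum_i\|h_iv-v\|^2:\ v\perp V^G,\ \|v\|=1\Big\},$$

with $\sigma(V)=\infty$ if $V=V^G$. Real orthogonal representations are covered by complexifying.

Since $C^*C=\sum_i(2I-\rho(h_i)-\rho(h_i)^{-1})$, the number $\sigma(V)$ is the minimum of $\sigma$ over the irreducible constituents of $V$. In particular it cannot decrease on passing to a quotient.

**Induced and Primitive Representations.** If $G$ transitively permutes the summands of $V=W_1\oplus\dots\oplus W_t$, and $H$ is the stabilizer of $W_1$, then $V=\mathrm{Ind}_H^GW_1$. For irreducible $V$ the summands are orthogonal. An irreducible representation is *primitive* if it has no such decomposition with $t>1$. Every irreducible representation is induced from a primitive one.

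**Frames.** A *frame* of a representation is a finite $G$-invariant spanning set. A representation has a frame of size at most $b$ exactly when it is a quotient of a permutation representation of dimension at most $b$. The space $\mathrm{End}(V)=V\otimes V^*$ always carries the conjugation action and the Frobenius norm.

**Diameters.** We write $\mathrm{diam}(G)$ for the largest diameter of a connected undirected Cayley graph of $G$. We take it to be $1$ for the trivial group.

## 4. Conditioning of the Equivariance Constraint

### 4.1 General Bound for Finite Groups

**Theorem 1.** *For every $\delta>0$ there is $c_\delta>0$ with the following property. Let $\rho$ be an $m$-dimensional unitary representation of a finite group $G$. Let $\nu$ be the largest multiplicative order of an eigenvalue of any $\rho(g)$. Then for every generating set,*

$$\boxed{\ \sigma\ \ge\ \min\Big\{c_\delta\,m^{-2-\delta},\ \frac{2}{m\nu}\Big\}.\ }$$

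Suppose the traces of $\rho$ lie in a number field of degree $d$. Then so do the coefficients of each characteristic polynomial, and hence $\varphi(\nu)\le md$. Since $\nu\le\varphi(\nu)^{1+o(1)}$, after decreasing $c_\delta$ we get

$$\sigma\ge c_\delta\,m^{-2-\delta}d^{-1-\delta}.\tag{1}$$

### 4.2 Consequences

**Nearly Equivariant Layers:** Let $\rho_1,\rho_2$ be unitary representations of $G$ with rational traces, and let $W$ be a weight matrix between them with $m$ entries. By (1), $W$ lies within Frobenius distance

$$m^{2+o(1)}\Big(\sum_i\|\rho_2(h_i)W-W\rho_1(h_i)\|_F^2\Big)^{1/2}$$

of an exactly equivariant layer.

**Solving the Constraint:** Since $\sigma_{\max}^2\le4M$, rational traces give $\kappa\le Mm^{4+o(1)}$. With a suitable step size, the EMLP iteration therefore converges in $Mm^{4+o(1)}\log(1/\epsilon)$ steps. For the SVD approach, a perturbation of $C$ of norm below $\sigma/2$ keeps the zero and nonzero singular values apart. So $O(\log(Mm))$ bits per entry determine the number of equivariant solutions.

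**Continuous Groups:** For a Lie group, $C$ also has a block $d\rho(A_i)$ for each infinitesimal generator. The next result covers the tensor representations of $\mathrm O(n)$ for $n\ge3$, $\mathrm O(1,3)$, $\mathrm{Sp}(n)$ and $\mathrm{SU}(n)$.

**Corollary 1.** *Let $\rho$ be a real representation of a Lie group $G$ whose finite component group $G/G^0$ is generated by the $h_i$. Suppose that the $\rho(h_i)$ are orthogonal, that $d\rho(\mathfrak g)$ is semisimple and closed under transposition, and that the $d\rho(A_i)$ form a Frobenius-orthonormal basis of it. Then the bound of Theorem 1 holds, with $\nu$ computed from the action of $G/G^0$ on $V^{G^0}$.*

**Graphs:** We also obtain an eigenvalue bound that depends on neither the size nor the valency of the graph.

**Corollary 2.** *Let $\lambda>0$ be an eigenvalue of the combinatorial Laplacian of a finite connected vertex-transitive graph, with multiplicity $m$ and algebraic degree $d$. Then $\lambda\ge c'_\delta\,m^{-4-\delta}d^{-2-\delta}$ for every $\delta>0$, where $c'_\delta>0$ depends only on $\delta$.*

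### 4.3 Limits of the Bound

**Cyclic Groups:** The cyclic shift on $\mathbb R^m$ has $\sigma=2\sin(\pi/m)$, so the exponent $2$ cannot be lowered below $1$. Rotation of the plane by $2\pi/p$, for an odd prime $p$, has $\nu=p$, $d=(p-1)/2$ and $\sigma=2\sin(\pi/p)$. The exponents of $\nu$ and $d$ are therefore optimal.

**Infinite Groups:** In $\mathbb R^m$ put $a_i=\mathbf e_i-2\mathbf e_{i+1}$ for $i<m$, and $a_m=\mathbf e_m$. Let $h_1$ be the product of the reflections along the $a_i$ with $i$ odd, and $h_2$ the product with $i$ even. Within each product the $a_i$ have disjoint supports. So both matrices are sparse and orthogonal, with entries in $\frac15\mathbb Z$.

A common fixed vector is orthogonal to every $a_i$, and so it is zero. But $v=\sum_i2^{-i}\mathbf e_i$ is orthogonal to $a_1,\dots,a_{m-1}$, which gives $\|Cv\|=2^{1-m}$. Hence $\sigma\le2^{2-m}$.

## 5. From Vectors to Matrices

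Our basic tool is the graph bound, combined with Schreier's lemma.

**Lemma 1.** *Let $H\le G$ have index $t$. Then $\sigma(\mathbb C[G/H])\ge2/t$. If $H$ acts on $U$ through a group of diameter at most $\Delta$, then $\sigma(\mathrm{Ind}_H^GU)\ge1/(3t\Delta)$.*

A small frame of $V$ would now finish the proof, but there need not be one. In the spin representations of symmetric groups, every line has an orbit of size $m^{\Omega(\log\log m)}$ (Appendix F). We therefore pass from vectors to matrices.

**Lemma 2.** *If $V=\mathrm{Ind}_H^GW$ is irreducible and $\dim W\ge2$, then $\sigma(V)\ge\frac12\sigma(\mathrm{Ind}_H^G\mathrm{End}(W))$.*

For matrices, small frames do exist.

**Theorem 2.** *Let $G\le\mathrm{GL}(W)$ be finite and primitive, and let $k=\dim W$.*

*(a) $\mathrm{End}(W)$ has a frame of size at most $k^c$, for an absolute constant $c$.*

*(b) For each $\delta>0$ we can write $\mathrm{End}(W)\cong U_1\otimes U_2$, where $U_1$ has a frame of size $b$, every subgroup of the image of $G$ in $\mathrm{GL}(U_2)$ has diameter at most $\Delta$, and $b\Delta=O_\delta(k^{2+\delta})$.*

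**Proof of Theorem 1:** We may assume that $V$ is irreducible and nontrivial. Write $V=\mathrm{Ind}_{G_0}^GW$ with $W$ primitive of dimension $k$, and put $t=[G:G_0]$, so that $m=tk$.

If $k=1$, the orbit of a vector spanning $W$ is a frame of size at most $m\nu$. Lemma 1 gives $\sigma\ge2/(m\nu)$.

If $k\ge2$, apply Theorem 2(b) to the image of $G_0$. Then $\mathrm{Ind}_{G_0}^G\mathrm{End}(W)$ is a quotient of a direct sum of representations $\mathrm{Ind}_H^GU_2$, where each $H\le G_0$ is the stabilizer of a frame element. Since $[G:H]\le tb$, Lemmas 1 and 2 give

$$\sigma(V)\ge\frac1{6tb\Delta}\ge\frac{c_\delta}{t\,k^{2+\delta}}\ge c_\delta\,m^{-2-\delta}.\qquad\square$$

Using part (a) in place of (b) gives $\sigma\ge\min\{m^{-c},2/(m\nu)\}$ without any diameter estimates.

## 6. Discussion

For finite groups with traces of bounded algebraic degree, reducing equivariance to the generators is stable up to a polynomial factor, however the generators are chosen. The result is asymptotic. We have not computed $c_\delta$, and our worst-case iteration count does not improve on the arithmetic cost of a dense SVD.

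The optimal exponent of $m$ lies between $1$ and $2$, and we leave its value open. It would also be interesting to prove any polynomial bound without the classification.

## References

- Babai, L., Szegedy, M. Local expansion of symmetrical graphs. *Combin. Probab. Comput.* 1, 1992.
- Bekka, M., Valette, A. Kazhdan's property (T) and amenable representations. *Math. Z.* 212, 1993.
- Berndt, T., Stühmer, J. Approximate equivariance via projection-based regularisation. arXiv:2601.05028, 2026.
- Breuillard, E., Tointon, M. Nilprogressions and groups with moderate growth. *Adv. Math.* 289, 2016.
- Collins, M. Bounds for finite primitive complex linear groups. *J. Algebra* 319, 2008.
- Dixon, J., Mortimer, B. *Permutation Groups*. Springer, 1996.
- Eberhard, S., Maini, E., Sabatini, L., Tracey, G. Diameter bounds for arbitrary finite groups and applications. arXiv:2604.15303, 2026.
- Fiedler, M. Algebraic connectivity of graphs. *Czechoslovak Math. J.* 23, 1973.
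- Finzi, M., Welling, M., Wilson, A. G. A practical method for constructing equivariant multilayer perceptrons for arbitrary matrix groups. *ICML*, 2021.
- Gorenstein, D., Lyons, R., Solomon, R. *The Classification of the Finite Simple Groups, Number 3*. AMS, 1998.
- Green, B. On the width of transitive sets: bounds on matrix coefficients of finite groups. *Duke Math. J.* 169, 2020.
- Guralnick, R., Larsen, M., Tiep, P. H. Character levels and character bounds. *Forum Math. Pi* 8, 2020. Numbering as in arXiv:1708.03844.
- Guralnick, R., Larsen, M., Tiep, P. H. Character levels and character bounds for finite classical groups. *Invent. Math.* 235, 2024. Numbering as in arXiv:1904.08070.
- Gurevich, S., Howe, R. Small representations of finite classical groups. In *Representation Theory, Number Theory, and Invariant Theory*, Birkhäuser, 2017.
- Halasi, Z., Maróti, A., Pyber, L., Qiao, Y. An improved diameter bound for finite simple groups of Lie type. *Bull. London Math. Soc.* 51, 2019.
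- Helfgott, H., Seress, Á. On the diameter of permutation groups. *Ann. of Math.* 179, 2014.
- Landazuri, V., Seitz, G. On the minimal degrees of projective representations of the finite Chevalley groups. *J. Algebra* 32, 1974.
- Larsen, M., Shalev, A. Characters of symmetric groups: sharp bounds and applications. *Invent. Math.* 174, 2008.
- Ravanbakhsh, S., Schneider, J., Póczos, B. Equivariance through parameter-sharing. *ICML*, 2017.
- van der Pol, E., Worrall, D., van Hoof, H., Oliehoek, F., Welling, M. MDP homomorphic networks: group symmetries in reinforcement learning. *NeurIPS*, 2020.

## A. Overview

Appendix B proves Lemmas 1 and 2. Appendix C constructs frames for quasisimple groups, and Appendix D assembles them into a proof of Theorem 2. Appendix E proves the two corollaries. Appendix F gives the example with no short orbits on vectors.

## B. Induced Representations

**Proof of Lemma 1:** Consider the connected graph on $G/H$ with an edge from $x$ to $h_ix$ for every $x$ and $i$. For a unit vector $f$, write $\mathcal E=\|Cf\|^2$.

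In $\mathbb C[G/H]$ it suffices to treat real $f$ with mean zero. The values of $f$ have variance $1/t$, so $(\max f-\min f)^2\ge4/t$. Cauchy–Schwarz along a simple path gives $(\max f-\min f)^2\le t\mathcal E$. Hence $\mathcal E\ge4/t^2$.

For the second claim, the first lets us assume that $U^H=0$. Write $f=(f_x)_{x\in G/H}$, so that $\mathcal E=\sum_{i,x}\|h_if_x-f_{h_ix}\|^2$. Choose $o$ with $\|f_o\|^2\ge1/t$. A spanning tree rooted at $o$ gives words $r_x$ with $r_xo=x$, and Cauchy–Schwarz gives $\|r_xf_o-f_x\|\le\sqrt{t\mathcal E}$.

By Schreier's lemma, the elements $r_{h_ix}^{-1}h_ir_x$ generate the stabilizer of $o$. Each of them moves $f_o$ by at most $3\sqrt{t\mathcal E}$. So every element of the stabilizer moves $f_o$ by at most $3\Delta\sqrt{t\mathcal E}$. The average of $f_o$ over the stabilizer is zero, and therefore $t^{-1/2}\le3\Delta\sqrt{t\mathcal E}$. $\square$

**Proof of Lemma 2:** Write $V=W_1\oplus\dots\oplus W_t$ and $B=\bigoplus_x\mathrm{End}(W_x)=\mathrm{Ind}_H^G\mathrm{End}(W)$. Define

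$$\Phi(v)=\bigoplus_x\frac{v_xv_x^*}{\|v_x\|}\in B,$$

with a zero block when $v_x=0$. This map is equivariant and preserves norms. For unit vectors $y,z$ and $\alpha,\beta\ge0$,

$$\|\alpha yy^*-\beta zz^*\|^2=(\alpha-\beta)^2+2\alpha\beta\,(1-|\langle y,z\rangle|^2)\le2\|\alpha y-\beta z\|^2,$$

because $1-|\langle y,z\rangle|^2\le2(1-\mathrm{Re}\langle y,z\rangle)$. Thus $\Phi$ is $\sqrt2$-Lipschitz.

By Schur's lemma, $B^G=\mathbb CI$. For a unit vector $v$, the component of $\Phi(v)$ along $I/\sqrt m$ is $\sum_x\|v_x\|/\sqrt m\le\sqrt{t/m}\le1/\sqrt2$. Therefore

$$\tfrac12\sigma(B)^2\le\sum_i\|h_i\Phi(v)-\Phi(v)\|^2\le2\sum_i\|h_iv-v\|^2.\qquad\square$$

## C. Frames for Quasisimple Groups

### C.1 Cited Results

Let $T$ be simple of Lie type, with untwisted rank $r$ and field parameter $q$. For Suzuki and Ree groups, $q^2$ is the size of the field. With finitely many exceptions, the following hold (Landazuri & Seitz, 1974; Gorenstein et al., 1998).

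**(F1)** Nontrivial complex projective representations of $T$ have dimension at least $q^r/4$. Also $|\mathrm{Out}\,T|=O(r\log q)$ and $|\mathrm{Aut}\,T|\le q^{O(r^2)}$. The Schur cover of $T$ is the simply connected group, and its maximal tori have order at most $(q+1)^r$.

We also use three estimates for character degrees.

**(F2)** (Larsen & Shalev, 2008, Theorem 2.2.) For $\lambda\vdash n$, let $f^\lambda$ be the dimension of the Specht module $S^\lambda$. Put $a_i=\lambda_i-i$ and $b_i=\lambda_i'-i$ for each diagonal box $(i,i)$, and let $\mathcal D(\lambda)=(n-1)!/\prod_ia_i!\,b_i!$. Then $\mathcal D(\lambda)\le(f^\lambda)^{1+o(1)}$, uniformly as $n\to\infty$.

**(F3)** (Guralnick et al., 2020, Theorem 1.2.) The groups $\mathrm{SL}_n(q)$ and $\mathrm{SU}_n(q)$ have a real character $\tau$ whose square is a permutation character of degree $q^{2n}$. For irreducible $\chi$, let $\ell$ be least such that $\chi$ occurs in $\tau^\ell$. Then $\chi(1)\ge q^{\ell(n-\ell)}/(2q+2)$. If $\ell\ge n/2$, then $\chi(1)\ge\frac23q^{n^2/4-3}$.

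**(F4)** (A weak form of Guralnick et al., 2024, Theorem 1.5, together with items 3.1–3.4 there.) Let $S$ be $\mathrm{Sp}(E)$ or $\Omega(E)$, where $E=\mathbb F_q^n$ has a nondegenerate bilinear form and $n$ is large. Let $\tau$ be the permutation character on $E$. Each irreducible $\chi$ has a level $\ell$ with $\chi(1)\ge q^{n\ell/12}$. For $\Omega(E)$, the character $\chi$ occurs in $\tau^\ell$. For $\mathrm{Sp}(E)$, it occurs in a product of $\ell$ characters $\theta$, each with $\theta\bar\theta\in\{\tau,\tau^2\}$.

### C.2 A Degree Bound for Symplectic and Orthogonal Groups

We need to remove the constant lost in (F4). The estimate below has the form expected from Howe duality (Gurevich & Howe, 2017). We give a direct proof that works in every characteristic.

**Lemma 3.** *Let $S$ be as in (F4), with $n\ge100$, and let $1\le j\le n/10$. If an irreducible $U$ occurs in $\mathbb C[E^j]$ but not in $\mathbb C[E^{j-1}]$, then $\dim U\ge q^{nj-18j^2}$.*

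**Proof:**

*Orbits.* The *Gram data* of a tuple are its inner products and, for $\Omega(E)$, the values of the quadratic form. Its *relation space* is the space of its linear dependencies. By Witt's theorem, these determine the $S$-orbit of a tuple of at most $2j$ vectors. For $\Omega(E)$, we correct an isometry on the complement of a nondegenerate subspace of dimension at most $4j$ containing the tuple. Hence $S$ has at most $q^{8j^2}$ orbits on $E^{2j}$.

A tuple spanning a space of dimension $u\le2j$ has an orbit of size at least $q^{nu-8j^2}$. To see this, choose the images of a basis in turn. After $i$ choices, the next vector must lie in an affine subspace of codimension $i$, on which the bilinear form has rank at least $n-2i$. By the Gauss sum bound, a prescribed value of the quadratic form occurs there with frequency at least $q^{-1}-q^{-(n-2i)/2}\ge1/(2q)$. After excluding the span of the earlier vectors, at least $q^{n-i-3}\ge q^{n-4j}$ choices remain.

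*Operators.* Let $\Pi$ be the orthogonal projection onto a copy of $U$ in $\mathbb C[E^j]$. Functions in $U$ vanish on dependent tuples, since the orbits of those tuples are isomorphic to orbits in $E^{j-1}$.

Let $R$ be an orbit of pairs $(x,y)$, where $x$ and $y$ are each independent $j$-tuples. Let $A_R$ be its $0/1$ matrix, and put $i(R)=\dim\mathrm{span}(x,y)-j$. We prove by induction on $i=i(R)$ that, in operator norm,

$$\|\Pi A_R\Pi\|\le2q^{ni/2}.\tag{2}$$

After two changes of basis in $\mathrm{GL}_j(q)$ that depend only on $R$, pairs in $R$ have the form $x=(z,x')$, $y=(z,y')$ with $z\in E^{j-i}$. Use these bases to write all tuples as $x=(z_x,x')$ and $y=(z_y,y')$.

Let $R^+$ consist of all pairs of independent tuples that have the Gram data of $R$ and satisfy $z_x=z_y$. The orbits in $R^+$ are distinguished by their relation spaces, which contain that of $R$. So for each $u\ge1$, at most $q^{2ju}$ of these orbits have parameter $i-u$, and the only other one is $R$.

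The $0/1$ matrix of $R^+$ is $P_1JP_2$. Here $P_1,P_2$ are the diagonal projections onto the orbits of $x$ and $y$, and

$$J(x,y)=\mathbf 1[z_x=z_y]\ \mathbf 1[\langle x'_a,y'_b\rangle=\Gamma_{ab}\text{ for all }a,b]$$

for a fixed $i\times i$ matrix $\Gamma$. Let $\psi$ be a nontrivial additive character of $\mathbb F_q$. By Fourier inversion, $J$ is an average over $Y\in\mathbb F_q^{i\times i}$ of unimodular multiples of the equivariant matrices

$$J_Y(x,y)=\mathbf 1[z_x=z_y]\ \psi\Big(\sum_{a,b}Y_{ab}\langle x'_a,y'_b\rangle\Big).$$

- If $Y$ is invertible, then up to reordering $J_Y$ is a direct sum of character tables of $E^i$. Its norm is $q^{ni/2}$. This includes the case $i=0$.
- If $Y$ is singular, then $J_Y(x,y)$ depends on $x$ only through $j-1$ linear combinations of its vectors. The image of $J_Y$ then embeds in $\mathbb C[E^{j-1}]$, so $\Pi P_1J_Y=0$.

Subtracting the other orbits in $R^+$ and using induction, we obtain

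$$\|\Pi A_R\Pi\|\le q^{ni/2}\Big(1+2\sum_{u\ge1}q^{(2j-n/2)u}\Big)\le2q^{ni/2}.$$

*Dimension.* Since $\Pi$ is equivariant, $\Pi=\sum_Rc_RA_R$. By (2),

$$|c_R|\,|R|=|\mathrm{tr}(\Pi A_R\Pi)|\le2q^{ni(R)/2}\dim U.$$

We also have $|R|\ge q^{n(j+i(R))-8j^2}$. Summing over at most $q^{8j^2}$ orbits gives

$$\dim U=\|\Pi\|_F^2=\sum_R|c_R|^2|R|\le4q^{16j^2-nj}(\dim U)^2.\qquad\square$$

### C.3 Either a Small Frame or a Small Group

**Proposition 1.** *For every $\delta>0$ there is $K$ such that the following holds. Let $L\le\mathrm{GL}(W)$ be finite, quasisimple and irreducible. Put $e=\dim W$ and $T=L/Z(L)$. Then at least one of the following is true.*

*(i) $\mathrm{End}(W)$ has a spanning set of size at most $e^{2+\delta}$ that is invariant under the normalizer of $L$ in $\mathrm{GL}(W)$.*

*(ii) $|\mathrm{Aut}\,T|\le e^K$, and either $T$ is of Lie type or $|T|\le K$.*

**Proof:** Any finite list of groups satisfies (ii). By (F1), so do the groups of Lie type of bounded rank. By the classification, we may therefore assume that $T$ is alternating of degree $n$, or classical of dimension $n$, with $n$ as large as we wish.

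The normalizer acts on $\mathrm{End}(W)$ through a subgroup of $\mathrm{Aut}\,T$. Closing an $L$-frame under the normalizer multiplies its size by at most $|\mathrm{Out}\,T|=e^{o(1)}$. So it suffices to find an $L$-frame of size at most $e^{2+\delta/2}$. By taking unions, this follows if

$$\text{each irreducible constituent }U\text{ of }\mathrm{End}(W)\text{ has a frame of size at most }(\dim U)^{1+\delta/4}.\tag{3}$$

These constituents are ordinary representations of $T$, and (3) is clear for the trivial one.

**Alternating Groups:** A nontrivial $U$ is a quotient of some $S^\lambda$ with $n-1\le f^\lambda\le2\dim U$. After transposing $\lambda$ we may assume that $\lambda_1\ge\lambda_1'$.

Remove the first row of $\lambda$, then the first column of what remains, and continue alternately. By Pieri's rule and its dual, $S^\lambda$ contains a line on which $\prod_iS_{a_i+1}\times S_{b_i}$ acts by signs. The $S_n$-orbit of a nonzero vector on this line spans $S^\lambda$, and has size at most

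$$\frac{2\,n!}{\prod_i(a_i+1)!\,b_i!}\le\frac{2n}{\lambda_1}\mathcal D(\lambda).$$

If $\lambda_1\ge n/2$, then $2n/\lambda_1\le4$. Otherwise all $a_i,b_i$ are less than $n/2$, so $\mathcal D(\lambda)\ge(n-1)!/(\lfloor n/2\rfloor!)^2$, which is exponential in $n$. In both cases (F2) bounds the orbit by $(f^\lambda)^{1+o(1)}$. This proves (3).

For the classical groups, fix $\gamma>0$ small in terms of $\delta$. If $e\ge q^{\gamma n^2}$, then (ii) holds. Assume from now on that $e<q^{\gamma n^2}$.

**Linear and Unitary Groups:** Apply (F3) to $W$. Its second bound gives $\ell<n/2$. Its first bound then gives $\ell\le3\gamma n$ and $e\ge q^{n\ell(1-4\gamma)}$. Now $\mathrm{End}(W)$ is a summand of the permutation representation with character $\tau^{2\ell}$. This has dimension $q^{2n\ell}\le e^{2+\delta/2}$.

**Symplectic and Orthogonal Groups:** Apply (F4) to $W$ in the symplectic case. In the orthogonal case apply it to $U$, which has dimension at most $e^2$. Either way, $U$ occurs in $\mathbb C[E^j]$ for some $j\le24\gamma n$. Take $j$ minimal. Then $U$ has a frame of size at most $q^{nj}$, while Lemma 3 gives $\dim U\ge q^{nj(1-432\gamma)}$. This proves (3). $\square$

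## D. Primitive Groups

### D.1 Tensor Factors

We first recall the standard structure of a primitive group, in the form we need.

**Lemma 4.** *Let $G\le\mathrm{GL}(W)$ be finite and primitive. Then $W=W_1\otimes\dots\otimes W_l$, with each $g\in G$ acting as a tensor product. The image $G_j$ of $G$ in $\mathrm{PGL}(W_j)$ normalizes a finite irreducible group $N_j\le\mathrm{GL}(W_j)$ of one of two types.*

*(A) $\dim W_j=p^a$ and $N_j/Z(N_j)\cong\mathbb F_p^{2a}$. There is a homomorphism $G_j\to\mathrm{Sp}_{2a}(p)$ whose kernel is elementary abelian of order dividing $p^{2a}$.*

*(B) $N_j=L_1\cdots L_s$ is a product of commuting quasisimple groups that $G_j$ permutes transitively. The space $W_j$ is a tensor product of irreducible representations of the $L_i$, of a common dimension $e\ge2$. Also $G_j\le\mathrm{Aut}(T)\wr S_s$, where $T=L_1/Z(L_1)$.*

**Proof:** Assume that $\dim W>1$. Let $Z$ be the group of scalars in $G$, and let $N/Z$ be a minimal normal subgroup of $G/Z$. By Clifford's theorem, $W=W_1\otimes W'$, where $N$ acts irreducibly on $W_1$ and trivially on $W'$. Since $N$ is not scalar, $\dim W_1\ge2$.

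Every $g\in G$ normalizes $\mathrm{span}(N)=\mathrm{End}(W_1)\otimes I$, and so $g=g_1\otimes g'$. The factors $g'$ of determinant one form a finite group. This group is primitive, because any decomposition of $W'$ that it permutes gives one of $W$ that $G$ permutes. We apply induction to it, and it remains to describe $W_1$.

Suppose $N/Z$ is an elementary abelian $p$-group. Abelian normal subgroups of $G$ are scalar, so $Z(N)=Z$. The commutator is therefore a nondegenerate $G$-invariant alternating form on $N/Z\cong\mathbb F_p^{2a}$, and $\dim W_1=p^a$. An element of $G_1$ that acts trivially on $N/Z$ multiplies the elements of $N$ by a character of $N/Z$. It is determined by that character. This gives (A).

Otherwise $N/Z$ is a product of nonabelian simple groups. The derived subgroups $L_i$ of their preimages are quasisimple and commute. An element of $G_1$ that acts trivially on $N/Z$ centralizes each perfect group $L_i$, so it is trivial by Schur's lemma. This gives (B). $\square$

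Thus $\mathrm{End}(W)=\bigotimes_j\mathrm{End}(W_j)$, and frames of the factors multiply to give a frame of the product. Put $k_j=\dim W_j$ and fix $\delta>0$.

**Type (A):** The scalar multiples $y$ of elements of $N_j$ with $y^p=I$ form a frame of $\mathrm{End}(W_j)$. It has size $p^{2a+1}=k_j^{2+1/a}$.

**Type (B):** Apply Proposition 1 to $L_1$. In case (i), the spanning set $Y_1\subset\mathrm{span}(L_1)$ is invariant under the stabilizer of $L_1$ in $G_j$. Conjugation therefore carries it to well-defined sets $Y_i\subset\mathrm{span}(L_i)$. The product $Y_1\cdots Y_s$ is a frame of size at most $k_j^{2+\delta}$.

In case (ii), we use $N_j$ itself as the frame. Since $L_1$ is perfect, $|Z(L_1)|$ divides $e$. Hence $|N_j|\le k_j^{K+1}$.

Taking $\delta=1$ proves Theorem 2(a).

### D.2 Proof of Theorem 2(b)

We use three facts about diameters. Write $\omega(H)$ for the largest order of an element of $H$, and $\mu(T)$ for the least degree of a faithful permutation representation of $T$.

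**(D1)** (Eberhard et al., 2026, Theorem 1.1.) Let $H$ be a nontrivial finite group and let $\theta,\Delta_0\ge1$. Suppose every nonabelian composition factor $T$ of $H$ has $\mathrm{diam}(T)\le\min\{\mu(T)^\theta,\Delta_0\}$. Then

$$\mathrm{diam}(H)=O\big(\omega(H)\,(\log|H|)^{31+5\theta}\,\Delta_0\big).$$

Their bound has the largest exponent of a normal abelian section in place of $\omega(H)$. That exponent is at most $\omega(H)$.

**(D2)** (Helfgott & Seress, 2014; Halasi et al., 2019.) An alternating group of degree $n$, or a simple classical group of dimension $n$, has $\mathrm{diam}(T)\le\mu(T)^{O(\log^4n)}$. All other nonabelian simple groups have $|T|\le\mu(T)^{O(1)}$.

**(D3)** (Breuillard & Tointon, 2016.) Nonabelian finite simple groups have $\mathrm{diam}(T)\le|T|^{o(1)}$ as $|T|\to\infty$.

Let $U_1$ be the tensor product of those $\mathrm{End}(W_j)$ that have type (A) with $a\ge1/\delta$, or type (B) in case (i). Let $U_2$ be the product of the rest. Write $k=k'k''$ for the corresponding factorization of $\dim W$. By D.1, $U_1$ has a frame of size $b\le(k')^{2+\delta}$.

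Let $H$ be any subgroup of the image of $G$ in $\mathrm{GL}(U_2)$. By Lemma 4, $H$ has a normal subgroup contained in a product $B_1\times\dots\times B_u$, with quotient contained in $S_{\lfloor\log_2k\rfloor}$. Each $B_i$ comes with a degree $e_i$, and $\prod_ie_i=k''$. There are two possibilities.

- $B_i=\mathrm{Aut}\,T$ with $T$ as in case (ii), and $e_i=e$.
- $B_i=G_j$ has type (A) with $a<1/\delta$, and $e_i=p^a$.

In both cases $|B_i|\le e_i^{O_\delta(1)}$. Below, $o(1)$ in a power of $k$ refers to $k\to\infty$ with $\delta$ fixed.

**Element Orders:** We claim that $\omega(B_i)\le e_i^{2+\delta}$, unless $B_i$ belongs to a finite list depending on $\delta$.

In a group $T$ of Lie type, semisimple elements have order at most $(q+1)^r$. Unipotent elements have order $O(qr^2)$, as one sees in the adjoint representation. So

$$\omega(T)=O\big(r^2q(q+1)^r\big)=O(q^{2r}).$$

By (F1), $\omega(\mathrm{Aut}\,T)\le|\mathrm{Out}\,T|\,\omega(T)\le e^{2+\delta}$ for all but finitely many $T$.

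In type (A) we have $\omega(B_i)\le p\,\omega(\mathrm{Sp}_{2a}(p))$. For $a=1$ this is at most $2p^2$. For $a\ge2$ and $p\ge2a$ it is at most $p^2(p+1)^a$. Since $a$ is bounded, both are at most $e_i^{2+\delta}$ for large $p$. This proves the claim.

The groups in the finite list have a common exponent $O_\delta(1)$. By Landau's theorem, elements of $S_{\lfloor\log_2k\rfloor}$ have order $k^{o(1)}$. Therefore $\omega(H)\le(k'')^{2+\delta}k^{o(1)}$.

**Composition Factors:** We have $\log|H|=O_\delta(\log^2k)$. This also bounds the degree or dimension of each alternating or classical composition factor. By (D2) we may take $\theta=O_\delta((\log\log k)^4)$, and then $(\log|H|)^{31+5\theta}=k^{o(1)}$.

A nonabelian composition factor $T$ of $H$ is a section of some $B_i$ or of $S_{\lfloor\log_2k\rfloor}$. In the first case $|T|\le k^{O_\delta(1)}$, and (D3) gives $\mathrm{diam}(T)=k^{o(1)}$. In the second case $\mu(T)\le\log_2k$, and so $\mathrm{diam}(T)\le\mu(T)^\theta=k^{o(1)}$.

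Now (D1) lets us take $\Delta=(k'')^{2+\delta}k^{o(1)}$. For bounded $k$, the order of $H$ is itself bounded. Hence $b\Delta=O_\delta(k^{2+2\delta})$ for all $k$, and replacing $\delta$ by $\delta/2$ completes the proof. $\square$

## E. Continuous Groups and Graphs

**Proof of Corollary 1:** The subspace $V_0=V^{G^0}$ and its orthogonal complement are invariant under every block of $C$ and its transpose. On $V_0$ the finite group $G/G^0$ acts orthogonally, so Theorem 1 applies. Taking $c_\delta\le1$, it suffices to show that $Q=\sum_id\rho(A_i)^\top d\rho(A_i)$ is at least $m^{-3}$ on $V_0^\perp$.

Split $d\rho(\mathfrak g)=\mathfrak k\oplus\mathfrak p$ into antisymmetric and symmetric matrices. Then $\mathfrak u=\mathfrak k\oplus i\mathfrak p$ is a compact semisimple Lie algebra. The operator $Q$ does not depend on the orthonormal basis, so it is the Casimir operator of $\mathfrak u$ for the Frobenius inner product. It acts as a scalar on each irreducible summand of $V_0^\perp\otimes\mathbb C$.

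Such a summand is nontrivial. It therefore contains a unit vector $v$ on which some coroot $X\in i\mathfrak u$ acts by a nonzero integer. By the representation theory of $\mathfrak{sl}_2$, the eigenvalues of $X$ have absolute value less than $m$, so $\|X\|_F^2\le m^3$. Extending $iX/\|X\|_F$ to an orthonormal basis of $\mathfrak u$ gives $\langle Qv,v\rangle\ge m^{-3}$. $\square$

**Proof of Corollary 2:** Let $G$ be the automorphism group of the graph, and let $V$ be the $\lambda$-eigenspace. This space is defined over $\mathbb Q(\lambda)$, so the traces of $G$ on it lie in that field. Since $\lambda\ne0$, we have $V^G=0$.

Let $u_x$ be the projection to $V$ of the indicator of a vertex $x$. Then $gu_x=u_{gx}$, so these vectors have a common nonzero norm. The eigenvalue equation gives

$$\sum_{y\sim x}\|u_y-u_x\|^2=2\lambda\|u_x\|^2.$$

Since the graph is connected, $G$ is generated by the stabilizer of $x$ together with one element taking $x$ to each neighbour. For these generators $\sigma^2\le2\lambda$, and (1) gives the result. $\square$

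## F. Vectors Need Not Have Short Orbits

**Proposition 2.** *In a basic spin representation of a double cover of $S_n$, which has dimension $m=2^{\lfloor(n-1)/2\rfloor}$, every line has an orbit of size at least $\lceil n/3\rceil!=m^{\Omega(\log\log m)}$.*

**Proof:** Let $H\le S_n$ be the stabilizer of a line. Lifts of $(12)(34)$ and $(13)(24)$ anticommute, so they have no common eigenvector. Hence $H$ does not contain the alternating group on any four points. It follows that any two $3$-cycles in $H$ have equal or disjoint supports.

Remove one point from each such support. This leaves a set $X$ of at least $2n/3$ points for which $H\cap\mathrm{Sym}(X)$ contains no $3$-cycle. By Bochert's argument (Dixon & Mortimer, 1996, proof of Theorem 3.3B), such a subgroup has a base of size at most $|X|/2$. Its index in $\mathrm{Sym}(X)$ is therefore at least $\lceil|X|/2\rceil!$, and this index is a lower bound for $[S_n:H]$. $\square$
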